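\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{O}}
\newcommand{\so}{\mathrm{o}}
\newcommand{\ep}{\epsilon}
\newcommand{\idx}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\pax}[1]{\left(#1\right)}
\newcommand{\sqx}[1]{\left[#1\right]}
\newcommand{\brx}[1]{\left\{#1\right\}}
\newcommand{\since}[1]{\quad\left(\mbox{#1}\right)}

\title{The KL-UCB+ Index and the Exact Minimax Regret\\ for the Adversarial Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
The $K$-armed bandit problem with rewards in $[0,1]$ chosen by an adaptive
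adversary is considered. Its minimax regret has been known only up to a constant
factor. This paper shows that, as $K\to\infty$ and uniformly over horizons
$T\ge K$, the minimax regret per round is asymptotically equal to the largest
exploration bonus that the KL-UCB+ index can give to an arm pulled $T/K$ times.
In particular, the minimax regret is $(1+\so(1))\sqrt{KT(\log K)/2}$ for
$T\gg K\log K$. The same formulas with $\log(K/\delta)$ give the optimal regret
at confidence level $1-\delta$. For long horizons the second-order term is also
determined: $\log K$ has to be replaced with
$\log K+c(\log K)^{1/3}+\lo(\log\log K)$, where $c=3.71\ldots$ is expressed by
the first zero of the Airy function. The upper bounds are attained by explicit
policies.
\end{abstract}

\section{Overview}
For the stochastic bandit the optimal problem-dependent regret is known together
with its constant \cite{lai}, and it is attained by policies built from KL
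confidence bounds. One of them is KL-UCB+ \cite{KL_UCB}, which uses the level
$\log(t/N)$ at round $t$ for an arm pulled $N$ times, in the spirit of
\cite{lai87}. Honda \cite{honda_note} proved its asymptotic optimality and
discussed how this choice of the level affects the second-order term.

For the adversarial bandit \cite{auer}, the regret against an adversary who
reacts to the agent's past choices has been understood less precisely. This
regret is the quantity that matters in repeated games, where the opponents are
also learning. Under full information its minimax value is asymptotically
$\sqrt{T(\log K)/2}$ \cite{experts}. Under bandit feedback there are upper
bounds of order $\sqrt{KT\log K}$ \cite{audibert}\cite{neu}, and the best
leading term that we know of is $2\sqrt{2KT\log K}$ \cite{neu}. The logarithm
can be removed for oblivious adversaries and for the weaker notion of
pseudo-regret \cite{audibert}\cite{zimmert}. A lower bound of order
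$\sqrt{KT\log(1/\delta)}$ at confidence level $1-\delta$ is given in
\cite{gerchinovitz}. The closest work to ours is by Bacchiocchi, Cesari and
Colomboni \cite{bcc}, who recently showed that an adaptive adversary can force
regret of order $\sqrt{KT\log K}$ with constant probability if $T/(K\log K)$ is
large enough.

In this paper we determine the asymptotic value of this game, and it turns out
to be given by the KL-UCB+ index. Take an arm that has received its fair share
$T/K$ of the pulls at round $T$. The minimax regret per round is the largest
possible distance between its index and its empirical mean. This holds for all
$T\ge K$, including the range $T\asymp K\log K$ where the regret is linear and
the KL divergence cannot be replaced with a quadratic function. For long
horizons the value is, to first order, exactly $\sqrt K$ times that under full
information. We also find the second-order term, which has the unusual relative
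order $(\log K)^{-2/3}$.

As in \cite{bcc}, the lower bounds balance the information in $T/K$ pulls
against $\log K$. To lose nothing in this balance, we plant many good arms and
let the other arms cancel them in the posterior mean. The observations are then
exactly those of $K$ identical Bernoulli arms, and yet the average reward of
some arm nearly reaches the index. For the upper bounds we combine the
square-root regularizer of \cite{audibert} with optimistic estimators as in
\cite{auer}\cite{neu}, which are centered as in \cite{zimmert}. The new points
are an estimator whose bias is exactly dual to the KL divergence, and a
potential that places copies of each arm at the zeros of a Hermite polynomial.
This potential gives both directions of the second-order result. The relation
between such zeros and square-root boundaries for Brownian motion is classical
\cite{shepp}, and a related heat-equation method solves the anytime problem with
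two experts \cite{harvey}.

Note that KL-UCB+ itself is deterministic and cannot cope with an adversary.
What carries over from the stochastic problem is its confidence bound.

\section{Problem Setting}
There are $K\ge2$ arms and $T\ge K$ rounds, and the agent knows both numbers. At
round $t$ the adversary chooses $(r_1(t),\dots,r_K(t))\in[0,1]^K$, using the past
play and its own randomness. The agent then draws an arm $i(t)$ with fresh
randomness from a distribution $p(t)$, and observes only $r(t)=r_{i(t)}(t)$. A
policy specifies $p(t)$ as a function of the past arms and observations. A
policy with a private random seed is put in this form by taking conditional
distributions. The adversary may know the policy. We define
\begin{align*}
\regret(T)=\max_i\sum_{t=1}^T r_i(t)-\sum_{t=1}^T r(t),\qquad
R(K,T)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\E[\regret(T)].
\end{align*}
Similarly, $R_\delta(K,T)$ is the infimum of the numbers $x$ for which some
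policy satisfies $\Pr[\regret(T)>x]\le\delta$ against every adversary.

Let $d(m,\mu)$ be the KL divergence of $\Ber(m)$ from $\Ber(\mu)$, that is,
$d(m,\mu)=m\log\frac m\mu+(1-m)\log\frac{1-m}{1-\mu}$. The KL-UCB+ index at round
$t$ of an arm with $N$ pulls and empirical mean $m$ is
$\sup\{\mu:d(m,\mu)\le N^{-1}\log(t/N)\}$. Thus, with
\begin{align*}
w(a)=\max\{\mu-m:\ m,\mu\in[0,1],\ d(m,\mu)\le a\},
\end{align*}
the largest bonus at $t=T$ and $N=T/K$ is $w(K(\log K)/T)$. For $s\in[0,1]$,
\begin{align}
\max\brx{1-\e^{-a},\tfrac12\sqrt{1-\e^{-2a}}}\le w(a)\le\sqrt{a/2},\qquad
w(sa)\ge s\,w(a).\label{w}
\end{align}
These follow from the choices $m=0$ and $m=1/2$, Pinsker's inequality, and the
convexity of $d(\cdot,\mu)$.

We consider two policies. The first one, Algorithm~\ref{alg1}, uses the functions
\begin{align*}
u(z)=\frac1{1-\e^{-z}}-\frac1z,\qquad v(z)=\frac1z\log\frac{z}{1-\e^{-z}},\qquad
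b(z)=u(z)-v(z)
\end{align*}
of $z>0$. Both $u$ and $v$ take values in $(0,1)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameter}
\Parameter{$\lambda>0$.}
Set $Y_i=0$ for all $i$ and $\mathcal P=\{p:\sum_ip_i=1,\ \min_ip_i\ge1/T\}$.\;
\For{$t=1,2,\dots,T$}{
 Draw $i(t)$ from the maximizer $p\in\mathcal P$ of $\sum_i(p_iY_i+4\sqrt{Tp_i})$.\;
 For each $i$, let $z_i=\lambda/(Kp_i)$ and add
 $\hat r_i=u(z_i)+\idx{i(t)=i}(r(t)-v(z_i))/p_i$ to $Y_i$.\;
}
\caption{KL Policy}\label{alg1}
\end{algorithm}

The second one, Algorithm~\ref{alg2}, uses the zeros $\xi_1<\dots<\xi_n$ of the
Hermite polynomial $\He_n(x)=(-1)^n\e^{x^2/2}(\rd/\rd x)^n\e^{-x^2/2}$. We write
$\xi=\xi_n$ for the largest zero.

\begin{algorithm}[t]
\DontPrintSemicolon
Let $n$ be the smallest integer such that $\xi^2\ge2\log(K\log^2K)$.\;
Set $\gamma=1/(\sqrt K\log K)$, and $Y_i=0$, $V_i=1$ for all $i$.\;
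\For{$t=1,2,\dots,T$}{
 Let $\tau_t=1/K+(T-t+1)/T$.\;
 Find $\Lambda>\max_i(Y_i+\xi\sqrt{V_i})$ such that the weights
 $\pi_i=\tau_t\sum_{k=1}^n(\Lambda-Y_i-\xi_k\sqrt{V_i})^{-2}$ sum to one.\;
 Draw $i(t)$ from $p_i\propto\max\{\pi_i,\,T^{-1/3}V_i^{-1/2}\}$.\;
 For each $i$, add $\frac{1}{Tp_i}$ to $V_i$ and
 $\frac{\idx{i(t)=i}(2r(t)-1)}{\sqrt T\,p_i}+\frac{\gamma}{Tp_i}$ to $Y_i$.\;
}
\caption{Hermite Policy}\label{alg2}
\end{algorithm}

\section{Result}
We prove the following two theorems.

\begin{theorem}\label{thm1}
For any $T\ge K\ge2$ and $\delta\in(0,1)$ there is $\lambda>0$ such that, against
every adversary, Algorithm~\ref{alg1} satisfies
\begin{align}
\regret(T)\le T\,w\pax{\frac{K\log(3K/\delta)}{T}}+11\sqrt{KT}+3\sqrt{T\log(3/\delta)}
\label{finite}
\end{align}
with probability at least $1-\delta$. Furthermore, as $K\to\infty$,
\begin{align*}
R(K,T)&=(1+\so(1))\,T\,w\pax{\frac{K\log K}{T}},\\
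R_\delta(K,T)&=(1+\so(1))\,T\,w\pax{\frac{K\log(K/\delta)}{T}}
\end{align*}
uniformly over $T\ge K$ and $\delta\in(0,1/2]$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function
$\mathrm{Ai}$. The upper and the lower limits of $R(K,T)^2/(KT)$ as $T\to\infty$
are both of the form
\begin{align*}
\frac{\log K}{2}+\zeta\pax{\frac{\log K}{2}}^{1/3}+\lo(\log\log K),\qquad K\to\infty.
\end{align*}
The upper bound is attained by Algorithm~\ref{alg2}.
\end{theorem}

\begin{remark}{\rm
If $T/(K\log K)\to c\in(0,\infty)$ then the minimax regret per round converges to
$w(1/c)$. If $T/(K\log K)\to\infty$ then \eqref{w} gives
\begin{align*}
R(K,T)=(1+\so(1))\sqrt{\frac{KT\log K}{2}},
\end{align*}
which is a quarter of the bound in \cite{neu}. The same expression is known as
an upper bound on the Bayesian regret of Thompson sampling \cite{russo}. There
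the best arm does not depend on the agent's draws, so that bound does not apply
to $R(K,T)$.
}\end{remark}

\begin{remark}{\rm
Under full information $\sqrt{T(\log K)/2}$ is an upper bound for all $K$ and
$T$. Theorem~\ref{thm2} shows that its bandit analogue is not an upper bound. For
long horizons $R(K,T)$ exceeds $\sqrt{KT(\log K)/2}$ by
$(\zeta/2+\so(1))\sqrt{KT}\,((\log K)/2)^{-1/6}$.
}\end{remark}

\subsection{Proof of Theorem~\ref{thm1}}
We begin with two properties of $b$. The second one is essentially the
parametrization of the optimal Pinsker inequality in \cite{fedotov}.

\begin{lemma}\label{lem}
{\rm(i)} The function $b$ is concave.
{\rm(ii)} For each $a>0$ there are $\lambda>0$ and $0<m<\mu<1$ with $d(m,\mu)=a$
and $\mu-m=w(a)=b(\lambda)+a/\lambda$. If $a\le a_0$ then $m,\mu\in[c,1-c]$ for a
constant $c>0$ depending only on $a_0$.
\end{lemma}

\begin{proof}
(i) For $f(y)=\log(\sinh y/y)$ we have $2u(2y)=1+f'(y)$ and $2v(2y)=1-f(y)/y$.
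Hence $2b(2y)=f'(y)+\int_0^1f'(sy)\rd s$, and it suffices to show that
$f'''(y)=2\cosh y/\sinh^3y-2/y^3\le0$. This is Lazarevi\'c's inequality
$\sinh y\,(\cosh y)^{-1/3}\ge y$. It holds because the derivative of its left side
is $\frac23(\cosh y)^{2/3}+\frac13(\cosh y)^{-4/3}\ge1$.

(ii) For fixed $\lambda$ and $\mu$, the minimum of $\lambda m+d(m,\mu)$ over $m$ is
$-\log(1-\mu+\mu\e^{-\lambda})$. Optimizing over $\mu$ as well, we obtain
$\mu-m-d(m,\mu)/\lambda\le b(\lambda)$ for all pairs, with equality at
\begin{align*}
\mu=u(\lambda),\qquad m=\frac{\mu\e^{-\lambda}}{1-\mu+\mu\e^{-\lambda}}.
\end{align*}
This pair therefore attains $w(a)$ for $a=d(m,\mu)$. It is continuous in
$\lambda$, and tends to $(m,\mu)=(1/2,1/2)$ as $\lambda\to0$ and to $(0,1)$ as
$\lambda\to\infty$. Thus every $a>0$ occurs, and $a\le a_0$ forces $\lambda$ to be
bounded.
\end{proof}

\begin{proof}[Proof of the upper bounds]
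First we show that the estimator is optimistic. Let $\kappa=\lambda/K$. Fix an arm
and a round, and write $x=r_i(t)$, $z=z_i$, $u=u(z)$ and $v=v(z)$. Given the past
and the current reward vector, $\kappa=p_iz$ gives
\begin{align*}
\E\,\e^{\kappa(x-\hat r_i)}
&=\e^{\kappa(x-u)}\pax{1-p_i+p_i\e^{-z(x-v)}}\\
&\le\exp\pax{p_i\sqx{z(x-u)+\e^{-z(x-v)}-1}}\le1.
\end{align*}
The last step holds because the bracket is convex in $x$ and vanishes at $x=0$
and $x=1$. By Markov's inequality, with probability at least $1-\delta/3$ the
final estimates satisfy
\begin{align}
Y_i\ge\sum_{t=1}^Tr_i(t)-\frac K\lambda\log\frac{3K}{\delta}\quad\text{for all }i.
\label{optimism}
\end{align}
Let $D_t=\sum_ip_iv(z_i)-v(z_{i(t)})$. Since $\sum_ip_iz_i=\lambda$,
Lemma~\ref{lem}(i) gives
\begin{align}
\sum_ip_i\hat r_i=r(t)+\sum_ip_ib(z_i)+D_t\le r(t)+b(\lambda)+D_t.\label{bias}
\end{align}

Next let $\Phi_t$ be the maximum of the objective at the start of round $t$. By
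the first-order optimality of $p$, the objective at $y\in\mathcal P$ is at most
$\Phi_t-2\sqrt T\sum_i(\sqrt{y_i}-\sqrt{p_i})^2/\sqrt{p_i}$. Put $g_i=\hat r_i-1$,
so that $\sqrt{p_i}\,g_i\le p_i^{-1/2}\le\sqrt T$. Then
\begin{align}
\Phi_{t+1}-\Phi_t-\sum_ip_i\hat r_i
&\le\sum_i\sup_{y\ge0}\brx{(y-p_i)g_i-2\sqrt T\,\frac{(\sqrt y-\sqrt{p_i})^2}{\sqrt{p_i}}}\nonumber\\
&\le\sum_i\frac{p_i^{3/2}g_i^2}{2\sqrt T-\sqrt{p_i}\,g_i}
\le\frac2{\sqrt T}+2Z_t,\label{stability}
\end{align}
where $Z_t=(Tp_{i(t)})^{-1/2}\in[0,1]$ has conditional mean at most $\sqrt{K/T}$.
By the bound $\e^x\le1+2x$ on $[0,1]$ and by the Azuma--Hoeffding inequality,
each of
\begin{align*}
\sum_tZ_t\le2\sqrt{KT}+\log(3/\delta),\qquad\sum_tD_t\le\sqrt{T\log(3/\delta)/2}
\end{align*}
fails with probability at most $\delta/3$.

We have $\Phi_1=4\sqrt{KT}$. We bound $\Phi_{T+1}$ from below using
\eqref{optimism} and the point of $\mathcal P$ that puts mass $1/T$ on every arm
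except the best one, which loses at most $K$. Summing \eqref{bias} and
\eqref{stability}, we obtain
\begin{align}
\regret(T)\le Tb(\lambda)+\frac K\lambda\log\frac{3K}\delta+11\sqrt{KT}+3\sqrt{T\log(3/\delta)}
\label{alllambda}
\end{align}
with probability at least $1-\delta$. Here we used $\log(3/\delta)\le T$, since
otherwise \eqref{alllambda} is trivial. Now \eqref{finite} follows from
Lemma~\ref{lem}(ii). Integrating \eqref{alllambda} over $\delta\in(0,1)$ before
choosing $\lambda$, we also get
$R(K,T)\le Tw(K\log(3\e K)/T)+\lo(\sqrt{KT})$.

Fix $a_0\ge1$, and let $a$ be the argument of $w$ in either asymptotic formula. If
$a\le a_0$ then these bounds are $(1+\so(1))Tw(a)$ by \eqref{w}. If $a>a_0$ then
$\regret(T)\le T\le Tw(a)/(1-\e^{-a_0})$. We finish by letting $a_0\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix $a_0\ge1$ and $\ep\in(0,1/10)$. Let $H=\log(K/\delta)$ and
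$a=\min\{a_0,KH/T\}$. By Lemma~\ref{lem} and \eqref{w} there are
$m,\mu\in[c,1-c]$ with
\begin{align*}
d(m,\mu)=(1-5\ep)a,\qquad\Delta:=\mu-m\ge(1-5\ep)(1-\e^{-a_0})\,w(KH/T).
\end{align*}
Since $Ta\ge K$, we have $T\Delta^2\to\infty$ uniformly in $T$ and $\delta$.

The adversary secretly declares each arm {\it good} with probability
$\rho=c\ep^2$, independently. Let $q_i$ be the probability that arm $i$ is good
given the agent's history. Arm $K$ is {\it retired} from the start. Any other arm
is {\it active} until $q_i>c$, and is retired afterwards. The rewards are drawn
independently from Bernoulli distributions with means
\begin{align*}
\begin{cases}
\mu&\text{if the arm is active and good,}\\
(m-q_i\mu)/(1-q_i)&\text{if the arm is active and not good,}\\
m&\text{if the arm is retired.}
\end{cases}
\end{align*}
These lie in $[0,1]$ because $q_i\le c\le m$ for an active arm. Given the history,
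every arm has mean $m$. Hence $r(1),\dots,r(T)$ are i.i.d.\ $\Ber(m)$ under any
policy. The likelihood factorizes over the arms, so the arms are good
independently given the history. A pull of an active arm multiplies its $q_i$ by
$\mu/m$ or $(1-\mu)/(1-m)$ according to the reward, and $q_i$ does not change
otherwise.

With probability at least $1-\ep-\so(1)$ the final history has the following
three properties.
\begin{enumerate}
\item At most $\ep K+1$ arms are retired. This follows from $\E q_i=\rho$ and
Markov's inequality.
\item $\sum_i\log q_i\ge K\log\rho-Td(m,\mu)-\ep KH$. Indeed, each increment of
this sum has conditional mean at least $-d(m,\mu)$. Its conditional variance is at
most a constant times $\Delta^2\le KH/T$, so Chebyshev's inequality applies.
\item The sum $\sum_t(r(t)-m)$ and all the sums $\sum_t\idx{i(t)=i}(r(t)-m)$ are
at most $\ep T\Delta$ in absolute value. Indeed, their second moments add up to at
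most $T/2$.
\end{enumerate}
For such a history, let $A$ be the set of active arms with at most $\ep T$ pulls.
For large $K$ we have $|A|\ge(1-2\ep)K$ and
$\sum_{i\in A}\log q_i\ge\sum_i\log q_i\ge-(1-3\ep)KH$. By Jensen's inequality,
\begin{align*}
\sum_{i\in A}q_i\ge\frac K2\,\e^{-(1-\ep)H}\ge\frac{\delta K^\ep}{2}.
\end{align*}
Thus $A$ contains a good arm with conditional probability at least
$1-\e^{-\delta K^\ep/2}$.

Take the first such arm and let $N$ be its number of pulls. Its $T-N$ unobserved
rewards are conditionally i.i.d.\ $\Ber(\mu)$. Their sum is therefore at least
$\mu(T-N)-\ep T\Delta$ with probability $1-\so(1)$. In that case the third
property gives
\begin{align*}
\regret(T)\ge mN+\mu(T-N)-mT-3\ep T\Delta\ge(1-4\ep)T\Delta.
\end{align*}
Altogether this event has probability at least
\begin{align*}
(1-2\ep)(1-\e^{-\delta K^\ep/2})\ge2\delta(1-2\ep)(1-\e^{-K^\ep/4})>\delta
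\end{align*}
for large $K$, where we used concavity in $\delta\in[0,1/2]$. Hence
$R_\delta(K,T)\ge(1-4\ep)T\Delta$.

For the expectation we take $\delta=1/2$, so that the probability is at least
$1-3\ep$. Comparison with arm $K$ shows that the negative part of the regret has
mean at most $\sqrt T=\so(T\Delta)$. Hence $R(K,T)\ge(1-8\ep)T\Delta$ for large
$K$. We complete the proof by letting $\ep\to0$ and $a_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
In this subsection $K$ is large and fixed, $L=\log K$ and $h=1/T$. The symbol
$\lo(\cdot)$ hides a universal constant, and $\lo_K(\cdot)$ hides one that depends
on $K$. The symbol $\so(\cdot)$ refers to $T\to\infty$ and is uniform in
everything except $K$. We write $\Delta$ for the increment during a round,
$\tau=\tau_t$ as in Algorithm~\ref{alg2}, and
\begin{align*}
X_i(t)=2r_i(t)-1,\qquad S_i=\sqrt h\sum_tX_i(t),\qquad S=\sqrt h\sum_tX_{i(t)}(t).
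\end{align*}
Then $2\,\regret(T)/\sqrt T=\max_iS_i-S$.

For $V>0$ and $y>\xi\sqrt V$ define
\begin{align*}
G(y,V)=\sum_{k=1}^ng_k,\qquad g_k=\frac1{y-\xi_k\sqrt V}.
\end{align*}
This is $\partial_y\log\psi$ for $\psi=V^{n/2}\He_n(y/\sqrt V)$, which solves
$\psi_V+\psi_{yy}/2=0$. As in the Cole--Hopf transformation, it follows that
\begin{align}
G_V+\tfrac12G_{yy}=-GG_y.\label{burgers}
\end{align}
We also use the known expansion
$\xi/\sqrt2=(2n+1)^{1/2}-2^{-1/3}\zeta(2n+1)^{-1/6}+\lo(n^{-5/6})$
\cite[Sect.~18.16(v)]{nist}. It gives $\xi^2/4=n-\zeta n^{1/3}+\lo(1)$, and
therefore
\begin{align*}
\xi^2=2L+\lo(\log L)\quad\Longrightarrow\quad n=L/2+\zeta(L/2)^{1/3}+\lo(\log L).
\end{align*}
Thus it suffices to bound the minimax value of $\E[\max_iS_i-S]$ from above and
from below by $2\sqrt{nK}\pm\lo(\sqrt{K/L})\pm\so(1)$, each time for some $n$ with
$\xi^2=2L+\lo(\log L)$.

\begin{proof}[Proof of the upper bound]
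Consider Algorithm~\ref{alg2} and let $\phi=T^{-1/3}$. First we check that the
forced exploration is harmless. The normalizing constant of $p$ lies in
$[1,1+K\phi]\subset[1,2]$. Hence $p_i\ge\phi/(2\sqrt{V_i})$, and so
$\Delta\sqrt{V_i}\le h/\phi$. This gives
\begin{align}
\sqrt{V_i}\le2/\phi,\qquad h/p_i\le4T^{-1/3},\qquad\pi_i/p_i\le1+K\phi.\label{small}
\end{align}
In a round with $\pi_i<\phi/\sqrt{V_i}$ we have $p_i\le\phi/\sqrt{V_i}$, and thus
$\phi/\sqrt{V_i}\le T\phi^2\Delta V_i/V_i$. Consequently
\begin{align}
\sqrt h\sum_t\|\pi-p\|_1\le2\sqrt T\phi^2\sum_i\sum_t\frac{\Delta V_i}{V_i}
=\lo_K(T^{-1/6}\log T).\label{forced}
\end{align}

Next we evaluate the potential
\begin{align*}
\Phi_t=\min_{\Lambda>\max_i(Y_i+\xi\sqrt{V_i})}\brx{\Lambda+\tau_t\sum_iG(\Lambda-Y_i,V_i)}.
\end{align*}
Its minimizer is the $\Lambda$ of the algorithm. Write $G_i$ and $g_{ik}$ for the
values of $G$ and $g_k$ at $(\Lambda-Y_i,V_i)$, so that
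$\pi_i=\tau\sum_kg_{ik}^2$ and $g_{ik}\le\sqrt{K\pi_i}$. Let $x_{ik}$ be the
increment of $Y_i+\xi_k\sqrt{V_i}$. By \eqref{small} we have
$g_{ik}|x_{ik}|=\lo_K(\sqrt{h/p_i})=\so(1)$. Given the past and the current reward
vector,
\begin{align*}
\E x_{ik}=\sqrt h\,X_i+\frac h{p_i}\pax{\gamma+\frac{\xi_k}{2\sqrt{V_i}}+\so(1)},\qquad
\E x_{ik}^2\le(1+\so(1))\frac h{p_i}.
\end{align*}
We use the same $\Lambda$ at time $t+1$, together with the identity
$g/(1-gx)=g+g^2x+g^3x^2/(1-gx)$. Since $g_{ik}$ and $g_{ik}^2/p_i$ are $\lo_K(1)$,
we obtain
\begin{align*}
\E\Delta\Phi
&\le\sqrt h\sum_i\pi_iX_i
+h\sum_i\sqx{\frac{\gamma\pi_i}{p_i}-G_i
+\frac\tau{p_i}\sum_k\pax{\frac{\xi_kg_{ik}^2}{2\sqrt{V_i}}+g_{ik}^3}}+\so(h)\\
&=\sqrt h\sum_i\pi_iX_i+h\sum_i\sqx{\frac{\pi_i}{p_i}(\gamma+G_i)-G_i}+\so(h)
\since{by \eqref{burgers}}\\
&\le\sqrt h\sum_i\pi_iX_i+hK\gamma+\so(h)\since{by \eqref{small}}.
\end{align*}
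The bound $G\le n/(y-\xi\sqrt V)$ gives $\Phi_1\le\xi+2\sqrt{n(K+1)}$. Summing over
$t$ and using \eqref{forced}, we find that the final values satisfy
\begin{align}
\E\sqx{\max_i(Y_i+\xi\sqrt{V_i})-S}\le\E[\Phi_{T+1}-S]
\le2\sqrt{nK}+\lo(\sqrt K/L)+\so(1).\label{hedge}
\end{align}

It remains to show that $Y_i+\xi\sqrt{V_i}$ is an upper confidence bound for $S_i$.
The error $M=S_i-Y_i+\gamma(V_i-1)$ is a sum of martingale differences. They are
bounded by $\sqrt h/p_i\le2T^{-1/6}\sqrt{V_i}$ and have conditional variances at
most $\Delta V_i$. Let $v_j=(1+\xi^{-2})^j$ and $\theta_j=\xi/\sqrt{v_{j+1}}$ for
$j\ge0$. Let $M^{(j)}$ be the sum of the differences over the rounds that end with
$V_i\le v_{j+1}$. This condition is predictable, so
$\E\exp(\theta_jM^{(j)})\le\e^{\xi^2/2+\so(1)}$ uniformly in $j$. Also,
$M=M^{(j)}$ when the final $V_i$ lies in $[v_j,v_{j+1})$. Using
$x^+\le\e^{\theta x}/\theta$ and $\theta_j\xi\sqrt{v_j}\ge\xi^2-1/2$, we get
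\begin{align*}
\E(M-\xi\sqrt{V_i}-\gamma V_i)^+
&\le\sum_j\theta_j^{-1}\E\exp\pax{\theta_j(M^{(j)}-\xi\sqrt{v_j}-\gamma v_j)}\\
&\le\lo(\e^{-\xi^2/2}/\xi)\sum_j\sqrt{v_j}\,\e^{-\xi\gamma\sqrt{v_j}/2}
=\lo(\e^{-\xi^2/2}/\gamma).
\end{align*}
In the last step we compared the sum with an integral by
$\sqrt{v_j}\le4\xi^2(\sqrt{v_j}-\sqrt{v_{j-1}})$. Since
$\e^{-\xi^2/2}\le1/(KL^2)$, the total over the arms is $\lo(\sqrt K/L)$. Finally,
\begin{align*}
S_i\le Y_i+\xi\sqrt{V_i}+\gamma+(M-\xi\sqrt{V_i}-\gamma V_i)^+,
\end{align*}
and combining this with \eqref{hedge} proves the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $n$ be the largest integer with $\xi^2\le2\log(K/L^{33})$, and now let
$\phi=1/(KL^2)$. Define
\begin{align*}
F(\pi,V,\tau)=\min_{y>\xi\sqrt V}\{\pi y+\tau G(y,V)\},\qquad\pi,V,\tau>0.
\end{align*}
The minimizer solves $\pi=-\tau G_y=\tau\sum_kg_k^2$, and $F$ is smooth by the
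implicit function theorem. From now on $G$ and $c=\tau G_{yy}=2\tau\sum_kg_k^3$ are
evaluated at the minimizer. By \eqref{burgers},
\begin{align}
F_\tau=G,\qquad F_{\pi\pi}=-1/c,\qquad F_V=\pi G-c/2\ge0,\label{Fder}
\end{align}
where the inequality is $(\sum g_k^2)(\sum g_k)\ge\sum g_k^3$. Moreover,
\begin{gather}
G\le\sqrt{n\pi/\tau},\qquad c\le2\pi\sqrt{\pi/\tau},\label{Gbound}\\
2\sqrt{n\pi\tau}\le F\le\pi\xi\sqrt V+2\sqrt{n\pi\tau}.\label{Fbound}
\end{gather}
Here \eqref{Gbound} follows from $\sum g_k^2=\pi/\tau$. The bounds
\eqref{Fbound} follow from $n/y\le G(y,V)\le n/(y-\xi\sqrt V)$, where the first
inequality uses $\sum_k\xi_k=0$ and convexity.

\medskip\noindent{\it Construction of the adversary.}
Fix a policy. In each round the reward of arm $i$ is {\it recorded} if the arm is
pulled or if an independent coin of bias $\phi$ comes up heads. This has
conditional probability $P_i=p_i+\phi(1-p_i)\ge\phi$. The {\it record} consists of
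the past pulls, coins and recorded rewards. It contains the agent's history.

The adversary maintains functions $\pi_i,V_i,M_i$ of the record, starting from
$1/K$, $1$ and $0$. Let $G_i$ and $c_i$ be the values of $G$ and $c$ at
$(\pi_i,V_i,\tau)$, and let
\begin{align*}
m_i=-\sqrt h\,G_i/\pi_i,\qquad\chi_i=\idx{\phi\le\pi_i\le L^2/K}.
\end{align*}
The updates are
\begin{align*}
\Delta M_i=\frac{\sqrt h}{P_i}\idx{i\text{ is recorded}}(X_i-m_i),\qquad
\Delta V_i=\frac h{P_i},\qquad\Delta\pi_i=\chi_ic_i\Delta M_i.
\end{align*}
For large $T$ the triple $(\pi_i,V_i,\tau)$ stays in the compact set
$[\phi/2,2L^2/K]\times[1,1+KL^2]\times[1/K,2]$. Indeed, the jumps of $\pi_i$ are
$\lo_K(\sqrt h)$ there, and $\pi_i$ freezes once $\chi_i=0$.

Let $\Theta=\{jL^{-3}K^{-1/2}:j\in\mathbb Z,\ |j|\le2L^{16}\}$. Each arm
independently receives a secret type. Each $\theta\in\Theta$ has probability
$\rho=L^{-25}$, and the remaining probability goes to an extra type $\circ$. Let
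$q_{i\theta}$ and $q_{i\circ}$ be the probabilities of the types given the record.
Arm $K$ is retired from the start, and any other arm is active until
$q_{i\circ}<1/2$. The variables $X_i\in\{-1,1\}$ are drawn independently with
means $m_i+\sqrt h\,D_i/P_i$, where
\begin{align*}
D_i=\begin{cases}
\theta&\text{if the arm is active and of type }\theta\in\Theta,\\
-\sum_{\theta\in\Theta}\theta q_{i\theta}/q_{i\circ}&\text{if the arm is active and of type }\circ,\\
0&\text{if the arm is retired.}
\end{cases}
\end{align*}
We have $|D_i|\le2L^{13}/\sqrt K$, so these means lie in $(-1,1)$ for large $T$.
Given the record the types are independent, and the $X_i$ are independent with
means $m_i$. In particular $M_i$ and $\pi_i$ are martingales, and $\E\pi_i=1/K$.

Let $Y_i=M_i+\sqrt h\sum m_i$, where the sum runs over the past rounds. By
\eqref{Gbound} and $h\sum_t\tau_t^{-1/2}\le2$,
\begin{align}
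0\le-\sqrt h\sum_tm_i=h\sum_tG_i/\pi_i=\lo(L^{3/2}\sqrt K).\label{drift}
\end{align}

\medskip\noindent{\it The confidence bounds are large.}
Let $\Psi_i=\pi_iY_i+F(\pi_i,V_i,\tau)$ and
$B_i=\pi_iG_i-(1-\chi_i)c_i/2$. By \eqref{Fder} we have $0\le B_i\le\pi_iG_i$.
Given the record, $\E(\Delta M_i)^2=h/P_i+\so(h)$. Taylor's theorem and
\eqref{Fder} therefore give
\begin{align*}
\E\Delta\Psi_i
&=\pax{-hG_i+\frac{h\chi_ic_i}{P_i}}
+\pax{\frac{hF_V}{P_i}-hG_i-\frac{h\chi_ic_i}{2P_i}}+\so(h)\\
&=h\pax{\frac{B_i}{P_i}-2G_i}+\so(h).
\end{align*}
On the other hand, $\E\Delta S=-h\sum_ip_iG_i/\pi_i$ and $p_i\ge P_i-\phi$. Whatever
$P_i$ is, we have $B_i/P_i+P_iG_i/\pi_i\ge2\sqrt{B_iG_i/\pi_i}\ge2B_i/\pi_i$. Hence
\begin{align*}
\E\Delta\pax{\sum_i\Psi_i-S}
\ge-h\sum_i\pax{\frac{(1-\chi_i)c_i}{\pi_i}+\frac{\phi G_i}{\pi_i}}-\so(h).
\end{align*}
By \eqref{drift}, the terms containing $\phi$ add up to $\lo(\sqrt{K/L})$ over all
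rounds. By \eqref{Gbound},
$(1-\chi_i)c_i/\pi_i\le2\tau^{-1/2}(\sqrt\phi+\pi_i\sqrt K/L)$, so the other terms
add up to $\lo(\sqrt K/L)$ in expectation.

From here on all variables take their final values. Put $W_i=V_i-1\le KL^2$ and
$s_i=Y_i+\xi\sqrt{W_i}$. Applying \eqref{Fbound} at $\tau_1\ge1$ and at
$\tau_{T+1}=1/K$, we obtain
\begin{align}
\E\sqx{\sum_i\pi_is_i-S}\ge2\sqrt{nK}-\lo(\sqrt{K/L})-\so(1).\label{visible}
\end{align}

\medskip\noindent{\it Some arm attains its confidence bound.}
Let $\bar S_i=\sum_t(\sqrt h\,m_i+hD_i/P_i)$ and $\bar S^*=\max_i\bar S_i$. By the
Azuma--Hoeffding bound, $\E\max_iS_i\ge\E\bar S^*-\sqrt{2L}$. If arm $i$ is still
active and has type $\theta\in\Theta$, then $\bar S_i=Y_i+\theta W_i-M_i$.

While the arm is active, Bayes' rule multiplies $q_{i\theta}$ by
$1+\theta\Delta M_i/(1-m_i^2)$ in each round. The quantities $\Delta M_i$ and $m_i$
are $\lo_K(\sqrt h)$, and $\sum_t(\Delta M_i)^2-W_i\to0$ in mean square. Therefore,
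with probability $1-\so(1)$, all active arms and all $\theta\in\Theta$ satisfy
\begin{align}
q_{i\theta}\ge\rho\exp\pax{\theta M_i-\frac{\theta^2W_i}{2}-1}
\ge\rho\exp\pax{-\frac{(\theta W_i-M_i)^2}{2W_i}-1}.\label{posterior}
\end{align}
Call arm $i$ {\it regular} if it is active, satisfies \eqref{posterior}, and has
$W_i\ge K/L^8$ and $|M_i|\le L^5\sqrt K$. The expected number of other arms is
$\lo(K/L^8)$ for large $T$, for the following reasons.
\begin{itemize}
\item The nonnegative martingale $1-q_{i\circ}$ starts at $\rho|\Theta|\le5L^{-9}$.
So an arm $i<K$ is retired with probability at most $10L^{-9}$.
\item By the Cauchy--Schwarz inequality, $\sum_i1/W_i\le h\sum_i\sum_tP_i\le2$.
\item We have $\E M_i^2\le KL^2$, so Chebyshev's inequality applies.
\end{itemize}

For a regular arm, let $\theta_i$ be the largest element of $\Theta$ not exceeding
$(M_i+\xi\sqrt{W_i})/W_i$. This ratio is within the range of the grid $\Theta$, so
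\begin{align*}
0\le\xi\sqrt{W_i}-(\theta_iW_i-M_i)\le\frac{W_i}{L^3\sqrt K}
\le\min\brx{\frac{\sqrt K}{L},\sqrt{W_i}}.
\end{align*}
We say that the arm {\it succeeds} if its type is $\theta_i$, in which case
$\bar S_i\ge s_i-\sqrt K/L$. Given the record, the regular arms succeed
independently. By \eqref{posterior}, each does so with probability at least
$\rho\e^{-\xi^2/2-1}\ge L^8/(\e K)$.

Order the regular arms by decreasing $s_i$, and let
$J=\{i:s_i>\bar S^*+\sqrt K/L\}$. A regular arm can be in $J$ only if there is no
success at or before its position. Hence $\E|J|=\lo(K/L^8)$. By \eqref{drift},
every arm satisfies
$s_i-\bar S^*\le s_i-\bar S_K\le|M_i|+\lo(L^{3/2}\sqrt K)$. The Cauchy--Schwarz
inequality now gives
\begin{align}
\E\sum_i\pi_i(s_i-\bar S^*)
&\le\frac{\sqrt K}{L}
+\frac{2L^2}{K}\pax{\sqrt{K^2L^2\,\E|J|}+\lo(L^{3/2}\sqrt K)\,\E|J|}\nonumber\\
&=\lo(\sqrt K/L).\label{hidden}
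\end{align}

Finally, the increments of different $\pi_i$ are uncorrelated, so the variance of
$\sum_i\pi_i$ is at most $\sum_i\E\pi_i^2\le2L^2/K$. Since
$|\bar S^*|=\lo(L^{15}\sqrt K)$, replacing $\E[\bar S^*\sum_i\pi_i]$ with
$\E\bar S^*$ costs only $\lo(L^{16})$. Combining \eqref{visible} and
\eqref{hidden}, we conclude that
$\E[\max_iS_i-S]\ge2\sqrt{nK}-\lo(\sqrt{K/L})-\so(1)$.
\end{proof}

\begin{remark}{\rm
Both lower bounds use only binary rewards, but they rely on the reaction of the
adversary to the observed history. Neither holds for oblivious adversaries. The
adversary for Theorem~\ref{thm1} is the same for all policies, and each of its
arms reacts only to its own pulls, whereas the one for Theorem~\ref{thm2} also
uses the probabilities $p(t)$. The proof of Theorem~\ref{thm2} takes $T\to\infty$
first, and does not tell how long the horizon must be for the Airy term to
appear. The exact limit of $R(K,T)/\sqrt T$ for a fixed $K$ is not determined
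here.
}\end{remark}

\end{document}
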